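# Copula density weighting near a manifold: minimax rates in every ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula density weighting learns a conditional distribution by reweighting the marginal distribution of the response. For a $\beta$-smooth copula density near a $k$-dimensional manifold in $\mathbb R^{d+1}$, the existing error bound for the deep estimator has a prefactor linear in $d$, a logarithmic factor, and an effective dimension of order $k\log d$. We determine the minimax rate jointly in the sample size $n$, the dimension $d$ and the distance to the manifold, whenever that distance is small or $d$ is at least logarithmic in $n$. The bounds match up to constants, apart from a logarithmic gap at explicit critical parameters. If the manifold has $\alpha$-smooth charts and its neighborhood is thin, the rate $n^{-\beta/(2\beta+k)}$ holds with no dependence on $d$ for $\beta<\min(2\alpha,\alpha+k/2)$. Above this threshold, no estimator attains that rate uniformly in $d$. The upper bounds are achieved by minimizing a penalized U-statistic loss over ReLU networks selected from the data.

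**Keywords:** Copula density; Deep neural networks; High-dimensional covariates; Metric entropy; Minimax rates; U-statistics.

**Mathematics Subject Classification (2020):** 62G07, 62C20, 41A46

## 1 Introduction

Consider a real response $Y$ and a covariate $X\in\mathbb R^d$, where $d$ may be large relative to the sample size $n$. The law of $Y$ given $X=x$ is the marginal law of $Y$ weighted by $\rho_0(x,\cdot)$, where the copula density $\rho_0$ is the ratio of the joint law to the product of the marginals. Anonymous (n.d.), henceforth CDW, estimate $\rho_0$ by minimizing a U-statistic loss over deep networks. For a $\beta$-smooth $\rho_0$ near a manifold of dimension $k$, their Theorem 3.1 bounds the $L_2$ error by

$$
O_p\big(C_{d,\mathcal M}\log(n)\,n^{-\beta/(2\beta+d_\star)}\big),\qquad d_\star=O(k\log d), \tag{1}
$$

with $C_{d,\mathcal M}$ linear in $d$. In this paper, we determine how much dependence on $d$ is necessary.

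Related results fall into three groups. The first concerns deep ratio estimation. Han et al. (2025) bound the error of Bregman estimators of the same ratio, and Lang et al. (2026) treat it under hierarchical composition assumptions. Zheng et al. (2026) study two-sample ratios, including data near a manifold. The second concerns deep regression on low-dimensional sets (Nakada and Imaizumi, 2020; Chen et al., 2022; Jiao et al., 2023). There the exponent $\beta/(2\beta+k)$ is available, with constants depending on $d$. For neighborhoods of manifolds, Jiao et al. (2023) use a random projection, which gives an effective dimension like $d_\star$. The third consists of local methods that adapt to the intrinsic dimension at low smoothness (Bickel and Li, 2007; Kpotufe, 2011). To our knowledge, matching upper and lower bounds in both $n$ and $d$ have not been obtained for general smoothness, even in regression.

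We make three contributions. First, we construct an estimator that does not know the manifold and whose risk is bounded by an explicit function of $n$, $d$ and the radius $\tau$ of the neighborhood. We prove a matching lower bound. Second, we identify the best rate that holds uniformly in $d$. For $\alpha$-smooth charts it is, up to logarithms at critical parameters,

$$
n^{-\bar\beta/(2\bar\beta+k)}+\tau^{\min(\beta,2)}+\tau^{1/2}n^{-1/4},
\qquad \bar\beta=\min(\beta,\,2\alpha,\,\alpha+k/2). \tag{2}
$$

Thus bounded curvature, $\alpha=2$, allows up to $\min(4,2+k/2)$ derivatives to be used regardless of the ambient dimension. Third, for Lipschitz charts we find the exact power of $d$ in the optimal prefactor.

The main tool is a bound on the metric entropy of a Hölder ball near a manifold, uniform in $d$. For $\beta\le\alpha$ and $\tau=0$, such a bound follows by composing with the charts and applying Kolmogorov and Tikhomirov (1959). The new cases are functions smoother than the manifold, and neighborhoods of positive radius.

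Section 2 recalls copula density weighting. Section 3 presents the estimator and its rates. Section 4 treats generation and imputation, and Section 5 discusses limitations. All proofs are in the supplemental material (SM).

## 2 Conditional distributions and the copula density

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with law $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $n\ge8$. The sets $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R$ are known, closed and convex, with nonempty interior. Put $Q=P_X\otimes P_Y$ and $\rho_0=dP/dQ$. Then

$$
F(y\mid x)=\mathrm E\{\mathbb 1(Y\le y)\rho_0(x,Y)\}.
$$

For a convex function $\phi$, let $\ell_1(t)=t\phi'(t)-\phi(t)$ and $\ell_2(t)=\phi'(t)$. On an index set $J$, the loss of CDW is

$$
\widehat L(\rho)=\frac1{|J|(|J|-1)}\sum_{i\ne j\in J}\ell_1\{\rho(X_i,Y_j)\}-\frac1{|J|}\sum_{i\in J}\ell_2\{\rho(Z_i)\}. \tag{3}
$$

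It comes from the variational representation of Nguyen et al. (2010). Taking expectations gives

$$
\mathrm E\{\widehat L(\rho)-\widehat L(\rho_0)\}=\int\{\phi(\rho_0)-\phi(\rho)-\phi'(\rho)(\rho_0-\rho)\}\,dQ. \tag{4}
$$

We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. If $\rho_0\le B$, then $\|\cdot\|_P^2\le B\|\cdot\|_Q^2$, so our upper bounds also apply under the joint law.

## 3 Minimax copula density estimation with deep neural networks

To compare different dimensions, we measure smoothness in a rotation-invariant way. Let $|\cdot|$ be the Euclidean norm. For a multilinear map, put $\|T\|=\sup_{|v_i|\le1}|T[v_1,\dots,v_j]|$. With $l=\lceil\beta\rceil-1$, the $\beta$-Hölder norm of a scalar or vector-valued map $f$ is the maximum of

$$
\max_{0\le j\le l}\sup_z\|D^jf(z)\|
\quad\text{and}\quad
\sup_{z\ne z'}\frac{\|D^lf(z)-D^lf(z')\|}{|z-z'|^{\beta-l}}.
$$

Let $\mathcal H$ be the set of real functions on $\mathcal Z$ with $\beta$-Hölder norm at most $B$. Throughout, $\beta>0$, $\alpha\ge1$, $k\ge1$ is an integer, $\tau\in[0,1]$, and $A,B,c_2\ge1$.

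**Condition 3.1** *(i) $\rho_0\in\mathcal H$. (ii) There is a finite or infinite sequence of charts $\varphi_\nu:[0,1]^k\to\mathcal Z$, $\nu=1,2,\dots$, where $\varphi_\nu$ has $\alpha$-Hölder norm at most $A\nu$, with the following property. If $\nu(z)$ is the index of the first chart whose image is within distance $\tau$ of $z$, then $Q\{\nu(Z)>t\}\le Ae^{-t/A}$ for all $t>0$.*

**Condition 3.2** *The values of $\rho_0$ lie in a known closed interval $\mathcal I\subset[0,B]$ on which $c_2^{-1}\le\phi''\le c_2$.*

These conditions parallel those of CDW. Their exact definitions of the Hölder class and the manifold are in a supplement that was not available to us.

Part (ii) covers compact manifolds, as well as the product of a compact covariate manifold with the range of a sub-exponential response. For compact manifolds in a fixed ball, bounds on reach and volume give $\alpha=2$ with $A$ free of $d$ (see Aamari and Levrard, 2019). Part (ii) is stated under $Q$, where the loss evaluates the candidates. Suppose only that $(X,Y)$ lies near a compact $k$-dimensional manifold. If $\rho_0>0$, then (ii) follows, since $P$ and $Q$ have the same null sets. Otherwise (ii) holds with $k+1$, by projecting the charts to $\mathcal X$ and adding the response as a coordinate.

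In upper bounds, $\lesssim$ hides a factor $C(ABc_2)^C$ with $C=C(\alpha,\beta,k)$. In lower bounds, constants depend only on $(\alpha,\beta,k)$. No hidden constant depends on $n$, $d$ or $\tau$.

We now define the estimator. Put $m=\lfloor n/4\rfloor$ and $\widetilde Z_i=(X_{2i-1},Y_{2i})$ for $i\le m$. These are independent draws from $Q$; let $Q_m$ be their empirical law. For each integer $1\le V\le n$, choose a set $\mathcal C_V\subset\mathcal H$ of at most $e^V$ functions whose covering radius for $\mathcal H$ in $L_2(Q_m)$ is within $1/n$ of the smallest possible. Choosing from a countable subset of $\mathcal H$ that is dense under locally uniform convergence makes this measurable. Empirical nets are a standard device (see Rakhlin et al., 2017).

For $f\in\mathcal H$, let $p_{f,i}$ be its Taylor polynomial of degree $l$ at $\widetilde Z_i$. In the manner of McShane (1934), set

$$
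f^\circ(z)=\max_{i\le m}\{p_{f,i}(z)-B|z-\widetilde Z_i|^\beta\}.
$$

Let $\mathcal N(f)$ be a ReLU network that approximates $f^\circ$ within $1/n$ on $\{|z|\le n\}$, followed by clipping to $\mathcal I$. Its size can be taken polynomial in $n$, $d$, $B$ and $\max_i|\widetilde Z_i|$. Indeed, maxima and clipping are exact ReLU operations, $t^{\beta/2}$ can be interpolated piecewise linearly, and a product of bounded numbers is approximated to accuracy $\delta$ with $O(\log(1/\delta))$ units (Yarotsky, 2017).

Put $\mathcal F_V=\{\mathcal N(f):f\in\mathcal C_V\}$, compute (3) on $J=\{2m+1,\dots,n\}$, and define

$$
(\widehat V,\widehat\rho)\in\operatorname*{arg\,min}_{1\le V\le n,\ \rho\in\mathcal F_V}
\Big\{\widehat L(\rho)+32c_2^3B^2\,V/m\Big\}. \tag{5}
$$

This estimator does not use the charts or any of $k,\alpha,A,\tau$.

To state its rate, define for real $V,N\ge1$ and integers $i\ge1$

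$$
r_1=V^{-1/k},\qquad r_{i+1}=\min(1,Nd^{\,i-1}/V)^{1/k},\qquad t_i=r_i^\alpha+\tau .
$$

For integers $1\le j\le l$, put

$$
E_j(V,N)=N^{-1/2}\,r_{j+1}^{\beta-j}\prod_{i=1}^jt_i,
\qquad
\varepsilon(V)=\max_{1\le j\le l}\ \max_{1\le N\le d}E_j(V,N),
$$

with $\varepsilon=0$ if $\beta\le1$. Finally, let

$$
\Delta=\min_{1\le V\le n}\big\{\varepsilon(V)+\sqrt{V/n}\big\},
\qquad
R=n^{-\beta/(2\beta+k)}+\tau^\beta+\Delta .
$$

Call $(\alpha,\beta,k)$ *critical* if $k/2$ equals $\alpha i$ or $\alpha i+\beta-j$ for some integers $0\le i<j\le l$. Put $\Lambda=\{\log(3\min(d,n))\}^{2\alpha(\beta+1)+2}$ in that case, and $\Lambda=1$ otherwise.

**Theorem 3.1** *Under Conditions 3.1 and 3.2, for all $n\ge8$, $d\ge1$ and $\tau\in[0,1]$,*

$$
\big(\mathrm E\|\widehat\rho-\rho_0\|_Q^2\big)^{1/2}\lesssim n^{-\beta/(2\beta+k)}+\tau^\beta+\Lambda\Delta\ \le\ \Lambda R .
$$

**Theorem 3.2** *Let $\mathcal Z=\mathbb R^{d+1}$, $d\ge k+1$, $B\ge2$, $\mathcal I\supset[1/2,3/2]$ and $A\ge A_0(\alpha,\beta,k)$. Suppose that $\tau\le n^{-1/(2\beta+k)}$ or $d\ge5+\log_2n$. Then*

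$$
\inf_{\widetilde\rho}\ \sup_P\ \mathrm E\|\widetilde\rho-\rho_0\|_Q\gtrsim R,
$$

*where the infimum is over all estimators and the supremum is over laws satisfying Conditions 3.1 and 3.2. The same holds for $\|\cdot\|_P$.*

Two consequences make the rate explicit. Call the neighborhood *thin* if $\tau\le n^{-\alpha/k}$.

**Corollary 3.1** *For every $d$, the rate $R$ is at most a constant times (2). It has the order of (2) when $d\ge n$. If the neighborhood is thin and $\beta<\min(2\alpha,\alpha+k/2)$, then for every $d$, at critical parameters too,*

$$
\big(\mathrm E\|\widehat\rho-\rho_0\|_Q^2\big)^{1/2}\lesssim n^{-\beta/(2\beta+k)} .
$$

**Corollary 3.2** *Let the neighborhood be thin, and put*

$$
\kappa=(\beta-1-k/2)_++\sum_{i\ge2}(\beta-i)_+ .
$$

*Then $R\lesssim d^{\kappa/(2\beta+k)}n^{-\beta/(2\beta+k)}$. Suppose further that $n\ge d^{C}$, for a suitable $C=C(\alpha,\beta,k)$. If $\alpha=1$, this bound is the exact order of $R$. If $\alpha>1$, the bound in Theorem 3.1 has order $n^{-\beta/(2\beta+k)}$ for every $\beta$.*

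Below the smoothness threshold, Corollary 3.1 removes all three losses in (1): the prefactor, the logarithm and the inflated dimension. Above it, the first term of (2) is still polynomially smaller than (1) once $d_\star>k\beta/\bar\beta$, and Theorem 3.2 shows that (2) cannot be improved uniformly in $d$. If only the individual partial derivatives of $\rho_0$ are assumed bounded, then $B$ is at most polynomial in $d$. Corollary 3.2 then still gives the exponent $\beta/(2\beta+k)$, with a prefactor polynomial in $d$ and no factor $\log n$.

The threshold has a geometric explanation. In high dimension, a manifold can carry $r^{-k}$ bumps of width $r$ and height $r^\alpha$ in orthogonal directions. A linear functional of norm one can give them arbitrary signs at amplitude $r^{\alpha+k/2}$. A quadratic form of norm one can do so at amplitude $r^{2\alpha}$. Both are infinitely smooth. The terms $E_j$ describe nested versions of this construction, using forms of degree $j$ when only $d$ directions are available.

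The next lemma shows that nothing worse occurs. For real $V>0$, let $e_V(\mathcal G,\mu)$ be the infimal radius at which at most $e^V$ balls of $L_2(\mu)$ cover $\mathcal G$.

**Lemma 3.1** *There is $q=q(\alpha,\beta,k)$ such that, for $1\le V\le n$ and every finitely supported probability measure $\mu$ on $\{z\in\mathcal Z:\nu(z)<\infty\}$,*

$$
e_V(\mathcal H,\mu)\lesssim\Big(\int\nu^q\,d\mu\Big)^{1/2}\big\{V^{-\beta/k}+\tau^\beta+\Lambda\varepsilon(V)\big\}.
$$

The proof combines the chain of Taylor polynomials of Kolmogorov and Tikhomirov (1959) with a multiscale expansion of the charts. It divides the covering budget among scales, as in Maiorov (1975). For linear functionals, the gain of $k/2$ in the threshold corresponds to the entropy bound for convex hulls of Carl (1997).

## 4 Generation and imputation with the estimated weights

Let $\widetilde Y_1,\dots,\widetilde Y_M$ be independent responses from $P_Y$, held out from the construction of $\widehat\rho$. The hot deck sampler of CDW, applied to these donors, draws from

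$$
\widetilde F(y\mid x)=\frac{\sum_{i\le M}\mathbb 1(\widetilde Y_i\le y)\widehat\rho(x,\widetilde Y_i)}{\sum_{i\le M}\widehat\rho(x,\widetilde Y_i)} .
$$

We use equal weights if the denominator vanishes.

**Theorem 4.1** *Under Conditions 3.1 and 3.2,*

$$
\mathrm E\int\sup_y|\widetilde F(y\mid x)-F(y\mid x)|^2\,dP_X(x)\le8\,\mathrm E\|\widehat\rho-\rho_0\|_Q^2+128B/M .
$$

With $M$ of order $n$, every upper bound of Section 3 therefore carries over to the sampler, including those free of $d$.

## 5 Discussion

The effect of the ambient dimension on copula density estimation depends on the smoothness of the manifold as well as that of the density. For thin neighborhoods it is absent below an explicit threshold. Above the threshold it is described by $\Delta$.

Several questions remain open. The factor $\Lambda$ at critical parameters is not claimed to be sharp. The lower bound does not cover thick neighborhoods when $d<5+\log_2n$. Its least favorable laws concentrate the response near two values, so restrictions on $P_Y$ may permit faster rates. Finally, (5) uses the loss of CDW but a different network class, whose construction requires $\beta$ and $B$. We give no efficient algorithm for it and do not claim these rates for unrestricted network training.

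## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47, 2019.

Anonymous. Distributional learning via deep copula density weighting. Manuscript, n.d.

P. J. Bickel and B. Li. Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series*, 54, 2007.

B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bulletin of the London Mathematical Society*, 29, 1997.

M. Chen, H. Jiang, W. Liao, and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Information and Inference*, 11, 2022.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Han, S. Zheng, G. Shen, X. Song, L. Sun, and J. Huang. Deep mutual density ratio estimation with Bregman divergence and its applications. *Journal of the American Statistical Association*, 2025.

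W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *Annals of Statistics*, 51, 2023.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

S. Kpotufe. k-NN regression adapts to local intrinsic dimension. In *NIPS*, 2011.

J. Lang, Y. Liu, and J. Qin. Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664, 2026.

V. E. Maiorov. Discretization of the problem of diameters. *Uspekhi Matematicheskikh Nauk*, 30, 1975.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21, 2020.

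X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 2010.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

S. Zheng, G. Shen, Y. Lin, and J. Huang. Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. *Journal of Machine Learning Research*, 27(15), 2026.

# Supplemental Material

## S1 Proof of Lemma 3.1

We omit $\mu$ from $e_V$ and start with three elementary facts.

**(F1)** *If $\mathcal G$ lies in a subspace of dimension $D\ge1$, then $e_V(\mathcal G)\le C_\gamma\min(1,D/V)^\gamma e_{V/2}(\mathcal G)$ for every $\gamma>0$.*

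Project the centers of a cover onto the subspace. For $\eta\le1$, each ball there is covered by $(3/\eta)^D$ balls smaller by the factor $\eta$. Hence $e_V\le\min(1,3e^{-V/(2D)})\,e_{V/2}$.

**(F2)** *Fix a partition into $M$ cells and a vector-valued function $\zeta$ with $|\zeta|\le1$. Let $\mathcal G$ consist of the functions equal to $\langle w_c,\zeta\rangle$ on each cell $c$, with $|w_c|\le1$. Then $e_V(\mathcal G)\le C\sqrt{M/V}$.*

Discard null cells, and give $(w_c)$ the Hilbert norm $\{\sum_c\mu(c)|w_c|^2\}^{1/2}$. Then $\mathcal G$ lies in the image of the unit ball under a linear map whose squared Hilbert–Schmidt norm is $\sum_c\mu(c)^{-1}\int_c|\zeta|^2d\mu\le M$. This image has Gaussian width at most $\sqrt M$. Sudakov's inequality states that a Euclidean set of Gaussian width $w$ has log covering number at most $Cw^2/\eta^2$ at radius $\eta$ (Vershynin, 2018, Section 7.4). The claim follows.

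**(F3)** *Let $0<\theta<1$. If finitely many classes satisfy $e_{tV}(\mathcal G_i)\le t^{1-1/\theta}b_i$ for all $0<t\le1$, where $b_i>0$, then $e_V(\sum_i\mathcal G_i)\le(\sum_ib_i^\theta)^{1/\theta}$.*

Give $\mathcal G_i$ the fraction $t=b_i^\theta/\sum_{i'}b_{i'}^\theta$ of the budget $V$, and add the covers.

In Steps 1–3, assume that $\mu$ is supported within $\tau$ of the image of one chart $\varphi$ of norm at most $A$.

**Step 1: a multiscale expansion.** For each support point $z$, fix $u=u(z)$ with $|z-\varphi(u)|\le\tau$. The dyadic cubes of side $2^{-s}$ in the variable $u$ partition the support into at most $2^{ks}$ cells.

Say that a tensor-valued function has *level $s$ and size $a$* if, on each such cube, it is a polynomial in the coordinates of $u$ rescaled to the unit cube, with coefficients of norm $\lesssim a$. All degrees are bounded in terms of $\alpha$ and $\beta$. Such a function also has every higher level, with the same size. Contracting two such functions multiplies their sizes.

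Choose the integer $S\ge0$ with $2^{-S}\le r_1<2^{1-S}$. On each cube of level $s$, let $c_s$ be the value of $\varphi$ at the lower corner, and let $\Phi_s$ be its Taylor polynomial there, of degree $\lceil\alpha\rceil-1$. Taylor's theorem gives the following.

- $\Phi_s-c_s$ has level $s$ and size $2^{-s}$.
- $\delta_s=\Phi_s-\Phi_{s-1}$ has level $s$ and size $2^{-\alpha s}$, for $1\le s\le S$.
- $\delta_\infty=z-\Phi_S(u)$ satisfies $|\delta_\infty|\lesssim t_1$.

For $f\in\mathcal H$, let $p_s$ be its Taylor polynomial of degree $l$ at $c_s$, and put $p_{-1}=0$. Since $|c_s-c_{s-1}|\lesssim2^{-s}$ for $s\ge1$,

$$
(p_s-p_{s-1})(z)=\sum_{i=0}^lT_{s,i}[z-c_s,\dots,z-c_s],\qquad\|T_{s,i}\|\lesssim2^{-s(\beta-i)},
$$

where the symmetric $i$-linear forms $T_{s,i}$ are constant on cells of level $s$. Also $|f(z)-p_S(z)|\lesssim(r_1+\tau)^\beta$.

Substitute

$$
z-c_s=(\Phi_s-c_s)+\delta_{s+1}+\dots+\delta_S+\delta_\infty,
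$$

expand multilinearly, and absorb the factors $\Phi_s-c_s$ into the forms. Summing over $s$ gives

$$
p_S(z)=\sum_{j=0}^l\sum_{\mathbf s}T_{\mathbf s}[\delta_{s_1},\dots,\delta_{s_j}]. \tag{S1}
$$

Here $\mathbf s=(s_1,\dots,s_{j+1})$ has entries in $\{0,\dots,S,\infty\}$, with $s_1\ge\dots\ge s_j>s_{j+1}$ and $s_{j+1}\le S$. The $j$-linear form $T_{\mathbf s}$ has level $s_{j+1}$ and size $2^{-(\beta-j)s_{j+1}}$. In each term, only $T_{\mathbf s}$ depends on $f$.

**Step 2: the entropy of one term.** Let $\mathcal G_{\mathbf s}$ be the class formed by one term of (S1) as $f$ ranges over $\mathcal H$. If $p$ entries of $\mathbf s$ are infinite, its members are bounded by a constant times

$$
a_{\mathbf s}=t_1^{\,p}\,2^{-(\beta-j)s_{j+1}}\prod_{i=p+1}^j2^{-\alpha s_i}.
$$

Fix $i$ with $\max(p,1)\le i\le j$. Contracting the arguments $i+1,\dots,j$ leaves an $i$-linear form of level $s_{i+1}$. Any $i$-linear form $T$ on $\mathbb R^{d+1}$ satisfies

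$$
\|T\|_{\mathrm{HS}}^2=\sum_{b_2,\dots,b_i}\big|T[\cdot,\mathbf e_{b_2},\dots,\mathbf e_{b_i}]\big|^2\le(d+1)^{i-1}\|T\|^2,
$$

where the $\mathbf e_b$ are the coordinate vectors.

Apply (F2) on the cells of level $s_{i+1}$. The features are $\delta_{s_1}\otimes\dots\otimes\delta_{s_i}$ multiplied by the monomials in the rescaled coordinates, and they do not depend on $f$. We obtain

$$
e_V(\mathcal G_{\mathbf s})\lesssim a_{\mathbf s}N_i^{-1/2},\qquad N_i=\frac{V}{d^{\,i-1}2^{ks_{i+1}}}.
$$

The same representation places $\mathcal G_{\mathbf s}$ in a space of dimension $\lesssim d^i2^{ks_{i+1}}=Vd/N_i$. Put

$$
\gamma=\alpha(\beta+1),\qquad G(N)=\min(1,N^{-1/2})\min(1,d/N)^\gamma .
$$

Let $N_{\mathbf s}$ be the maximum of $1$ and all these $N_i$. By (F1) and the uniform bound, $e_V(\mathcal G_{\mathbf s})\lesssim a_{\mathbf s}G(N_{\mathbf s})$.

If $p=0$, the whole term is a scalar function of level $s_1$. It lies in a space of dimension $\lesssim2^{ks_1}$, so (F1) applies once more. Accordingly, define

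$$
b_{\mathbf s}=
\begin{cases}
a_{\mathbf s}G(N_{\mathbf s}),&p\ge1,\\
a_{\mathbf s}G(N_{\mathbf s})\,(2^{ks_1}/V)^\gamma,&p=0.
\end{cases}
$$

The same arguments apply to the fixed class $\mathcal G_{\mathbf s}$ with budget $tV$, $0<t\le1$. Since $G(tN)\le t^{-\gamma-1/2}G(N)$,

$$
e_{tV}(\mathcal G_{\mathbf s})\lesssim t^{1-1/\theta}b_{\mathbf s},\qquad\theta=1/(2\gamma+2). \tag{S2}
$$

**Step 3: summing over scales.** Because $k\gamma>\max(\alpha,\beta)$,

$$
\sum_{s=0}^S\big\{2^{-as}(2^{ks}/V)^\gamma\big\}^\theta\lesssim r_1^{a\theta}\qquad\text{for }a\in\{\alpha,\beta\}. \tag{S3}
$$

In particular, the terms with $j=0$ contribute $\lesssim r_1^{\beta\theta}$ to $\sum_{\mathbf s}b_{\mathbf s}^\theta$.

Fix $j\ge1$ and $p$. Group the tuples by the power of two $N$ with $N/2<N_{\mathbf s}\le N$; note that $1\le N\le2V$. Within a group,

$$
2^{-s_{i+1}}\le r_{i+1}\qquad\text{for }\max(p,1)\le i\le j,
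$$

where $r_{i+1}$ is evaluated at $(V,N)$. The sums over these indices are geometric, since $\alpha>0$ and $\beta-j>0$. If $p=0$, the remaining sum over $s_1$ is bounded by (S3). If $p\ge1$, use $t_1\le t_i$ for $i\le p$. In both cases the group contributes at most a constant times

$$
\big\{\min(1,d/N)^\gamma E_j(V,N)\big\}^\theta .
$$

For $N>d$ we have $E_j(V,N)\le(N/d)^{\alpha\beta/k}E_j(V,d)$. As $\gamma>\alpha\beta/k$, these groups contribute $\lesssim\varepsilon(V)^\theta$ in total.

There are $\lesssim\log(3\min(d,n))$ groups with $N\le d$, each contributing $\lesssim\varepsilon(V)^\theta$. To do better at noncritical parameters, replace $t_i$ by $\max(r_i^\alpha,\tau)$, which changes $E_j$ by a bounded factor. Then $[1,d]$ splits into a bounded number of intervals, on each of which $E_j(V,\cdot)$ is a multiple of a power of $N$. The exponent is

$$
-\frac12+\frac{\alpha i}{k}\quad\text{or}\quad-\frac12+\frac{\alpha i+\beta-j}{k},\qquad0\le i<j.
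$$

At noncritical parameters none of these vanishes, so the sum over each interval is geometric. In all cases,

$$
\Big(\sum_{\mathbf s}b_{\mathbf s}^\theta\Big)^{1/\theta}\lesssim r_1^\beta+\Lambda\varepsilon(V).
$$

Treat the remainders $f-p_S$ as one more class. It satisfies (S2) with $b=(r_1+\tau)^\beta$, using a single ball. Now (F3) proves the lemma for one chart.

**Step 4: several charts.** Let $\mu_\nu$ be the mass of $\{z:\nu(z)=\nu\}$. The constants above are polynomial in the norm of the chart. So, on this set, the classes satisfy (S2) in $L_2(\mu)$ with $b_{\mathbf s}$ replaced by $\mu_\nu^{1/2}\nu^Cb_{\mathbf s}$. Applying (F3) to all pairs $(\nu,\mathbf s)$ adds the factor $\{\sum_\nu(\mu_\nu\nu^{2C})^{\theta/2}\}^{1/\theta}$. Take $q=2C+4/\theta$ and $H=\int\nu^qd\mu$. Since $\mu_\nu\le H\nu^{-q}$, this factor is at most $H^{1/2}(\sum_\nu\nu^{-2})^{1/\theta}$. ∎

## S2 Proof of Theorem 3.1

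**Step 1: an oracle inequality.** We use the representation of Hoeffding (1963), as in Clémençon et al. (2008). Condition on the first $2m$ observations, and fix a candidate $\rho$. For independent $Z,Z'\sim P$, put

$$
\xi=\{\ell_1(\rho_0)-\ell_1(\rho)\}(X,Y')-\{\ell_2(\rho_0)-\ell_2(\rho)\}(X,Y).
$$

On $\mathcal I$ we have $|\ell_1'|\le c_2B$ and $|\ell_2'|\le c_2$. Together with (4), this gives

$$
|\xi|\le2c_2B^2,\qquad
\mathrm E\xi^2\le4c_2^2B^2\|\rho-\rho_0\|_Q^2,\qquad
\mathrm E\xi\le-\frac{\|\rho-\rho_0\|_Q^2}{2c_2}.
$$

Take $\lambda=1/(16c_2^3B^2)$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$
\log\mathrm Ee^{\lambda\xi}\le-\lambda\|\rho-\rho_0\|_Q^2/(4c_2).
$$

The difference $\widehat L(\rho_0)-\widehat L(\rho)$ is an average, over permutations of $J$, of means of $m$ independent copies of $\xi$. By Jensen's inequality,

$$
\mathrm E\exp\Big[m\lambda\Big\{\widehat L(\rho_0)-\widehat L(\rho)+\frac{\|\rho-\rho_0\|_Q^2}{4c_2}\Big\}\Big]\le1 .
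$$

The penalty in (5) is $2V/(m\lambda)$, and $\sum_V|\mathcal F_V|e^{-2V}<1$. Summing over candidates and applying Jensen's inequality again gives

$$
\mathrm E\max_{V,\ \rho\in\mathcal F_V}\Big\{\widehat L(\rho_0)-\widehat L(\rho)+\frac{\|\rho-\rho_0\|_Q^2}{4c_2}-\frac{2V}{m\lambda}\Big\}\le0 .
$$

Evaluate the expression at $(\widehat V,\widehat\rho)$, use its minimality and (4), and remove the conditioning. For each integer $1\le V\le n$,

$$
\mathrm E\|\widehat\rho-\rho_0\|_Q^2\lesssim\mathrm E\min_{\rho\in\mathcal F_V}\|\rho-\rho_0\|_Q^2+V/n. \tag{S4}
$$

**Step 2: the empirical net.** We symmetrize as in Györfi et al. (2002, Chapter 11). Put $\eta_V=V^{-\beta/k}+\tau^\beta+\Lambda\varepsilon(V)$, and let $f_V\in\mathcal C_V$ be closest to $\rho_0$ in $L_2(Q_m)$. Then $\|f_V-\rho_0\|_{Q_m}\le2e_V(\mathcal H,Q_m)+1/n$. Each fixed moment of $\nu(Z)$ under $Q$ is $\lesssim1$, so Lemma 3.1 gives

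$$
\mathrm E\|f_V-\rho_0\|_{Q_m}^2\lesssim\eta_V^2+n^{-2}.
$$

Draw an independent copy $(\widetilde Z_i')_{i\le m}$ with empirical law $Q_m'$, and put $\mu=(Q_m+Q_m')/2$. Condition on the unordered pairs $\{\widetilde Z_i,\widetilde Z_i'\}$. Choose an $L_2(\mu)$ cover of $\mathcal H-\rho_0$ with radius $e_V(\mathcal H,\mu)+1/n$ and at most $e^V$ centers $g$, each bounded by $2B$.

Let $a_i,a_i'$ be the two values of $g^2$ on the $i$th pair. With independent uniform signs $\sigma_i$ recording the order within the pairs,

$$
\|g\|_{Q_m'}^2-3\|g\|_{Q_m}^2=\frac1m\sum_{i\le m}\big\{2\sigma_i(a_i'-a_i)-(a_i'+a_i)\big\}.
$$

Since $(a_i'-a_i)^2\le4B^2(a_i'+a_i)$ and $\cosh x\le e^{x^2/2}$, its moment generating function at $m/(8B^2)$ is at most one. Its expected maximum over the centers is therefore at most $8B^2V/m$. Approximate $f_V-\rho_0$ by its nearest center, and apply Lemma 3.1 to $\mu$. This yields

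$$
\mathrm E\|f_V-\rho_0\|_Q^2=\mathrm E\|f_V-\rho_0\|_{Q_m'}^2\lesssim\eta_V^2+V/n. \tag{S5}
$$

**Step 3: passing to a network.** Let $\delta(z)=\min_i|z-\widetilde Z_i|$. Taylor's theorem gives $f-2B\delta^\beta\le f^\circ\le f$ on $\mathcal Z$. Clipping cannot increase the distance to $\rho_0$, and it bounds that distance by $B$. Hence

$$
|\mathcal N(f_V)-\rho_0|\le|f_V-\rho_0|+2B\min(1,\delta)^\beta+1/n+B\,\mathbb 1(|z|>n). \tag{S6}
$$

Since $|Z|\le A\nu(Z)+1$, we have $Q(|Z|>n)\lesssim1/n$.

For each $\nu\le\sqrt V$, divide the parameter cube of chart $\nu$ into $\lceil(V/\nu^2)^{1/k}\rceil^k$ equal cubes. This partitions $\{z:\nu(z)=\nu\}$ into cells of diameter $\lesssim\nu^3V^{-1/k}+\tau$. There are $\lesssim V$ cells in total. As $x(1-x)^m\le1/m$ on $[0,1]$, a new draw from $Q$ falls in a cell containing no $\widetilde Z_i$ with probability $\lesssim V/n$. For $\nu>\sqrt V$ we have $\nu^3V^{-1/k}\ge1$. Using the moments of $\nu(Z)$, we conclude that

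$$
\mathrm E\int\min(1,\delta)^{2\beta}dQ\lesssim V^{-2\beta/k}+\tau^{2\beta}+V/n .
$$

Combining this with (S4)–(S6) gives $\mathrm E\|\widehat\rho-\rho_0\|_Q^2\lesssim\eta_V^2+V/n$. Take $V$ to be the larger of $n^{k/(2\beta+k)}$ and a minimizer in the definition of $\Delta$, rounded up. Since $\varepsilon$ is nonincreasing, the theorem follows. ∎

## S3 Proof of Theorem 3.2

Write $\mathfrak R$ for the minimax risk. A *$(W,\eta)$-configuration* consists of

- a chart $\varphi:[0,1]^k\to\mathbb R^{d-1}$ with $\alpha$-Hölder norm at most $C(\alpha,\beta,k)$;
- distinct points $x_1,\dots,x_W$ within $\tau/2$ of its image;
- at least $2^{W/2}$ vectors $\omega\in\{\pm1\}^W$, each with a function $g_\omega$ on $\mathbb R^{d-1}$ of $\beta$-Hölder norm at most $C(\alpha,\beta,k)$ such that $g_\omega(x_a)=\eta\omega_a$ for all $a$.

**Step 1: reduction to configurations.** We show that a configuration with $W\ge16V$, $V\ge1$, implies

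$$
\mathfrak R\gtrsim\min\big(\eta,\sqrt{V/n}\big). \tag{S7}
$$

Write $X=(X',X_0)$. Under $Q$, let $X'$ be uniform on the points, let $X_0$ and $Y$ be uniform on $\{\pm1\}$, and let all three be independent. Put

$$
\rho_\omega(x,y)=1+\lambda g_\omega(x')\sin(x_0)\sin(y),\qquad\lambda=c\min\big(1,\eta^{-1}\sqrt{V/n}\big).
$$

By the symmetry of $X_0$ and $Y$, the law $P_\omega=\rho_\omega Q$ has the same $X$ and $Y$ marginals as $Q$. Its copula density is therefore $\rho_\omega$. For small $c$, this function has values in $[1/2,3/2]$ and Hölder norm at most $2$. The four charts $(\varphi,\pm1,\pm1)$ verify Condition 3.1(ii).

A Hamming ball of radius $W/32$ has at most $2^{W/4}$ points. Greedy selection thus gives $K\ge2^{W/4}$ of the sign vectors at mutual distances above $W/32$. The corresponding densities are separated by $\gtrsim\lambda\eta$ in $L_2(Q)$, and

$$
\mathrm{KL}(P_\omega^n\,\|\,Q^n)\le n\|\rho_\omega-1\|_Q^2\le c^2V.
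$$

By Fano's inequality, every test among these laws has average error at least $1-(c^2V+\log2)/\log K\ge1/2$. This proves (S7). The norms $\|\cdot\|_{P_\omega}$ and $\|\cdot\|_Q$ are equivalent, so it holds for both.

If $\tau>0$, the atoms of $X'$, $X_0$ and $Y$ may be replaced by uniform laws on sufficiently small balls. By continuity the same estimates hold up to constants, so the laws can be taken to have Lebesgue densities.

**Step 2: the first two terms of $R$.** We repeatedly use the following observation. If $h\le1$ and $\|D^ig\|\le Ch^{\beta-i}$ for $0\le i\le l+1$, then $g$ has $\beta$-Hölder norm at most $2C$. This applies to sums of disjointly supported smooth bumps of width $h$ and height $h^\beta$. The same holds with $\alpha$ in place of $\beta$.

Fix a smooth $\psi$ supported in $(-1/2,1/2)^k$ and equal to one on $[-1/6,1/6]^k$. Take the flat chart $u\mapsto(u,0)$, a grid of at least $16V$ cubes of side $h\asymp V^{-1/k}$ with centers $u_a$, and

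$$
g_\omega=h^\beta\sum_a\omega_a\psi\{(u-u_a)/h\}.
$$

With $V=n^{k/(2\beta+k)}$, (S7) gives $\mathfrak R\gtrsim n^{-\beta/(2\beta+k)}$.

If $\tau\le n^{-1/(2\beta+k)}$, this also gives $\mathfrak R\gtrsim\tau^\beta$. Otherwise $2^{d-1}\ge16n$. By a volume comparison, a ball of radius $\tau/2$ in $\mathbb R^{d-1}$ contains $2^{d-1}$ points at mutual distances at least $\tau/4$. Place at them signed bumps $\pm\tau^\beta\chi_0(|x-x_a|^2/\tau^2)$, where $\chi_0$ is smooth, $\chi_0(0)=1$, and $\chi_0$ vanishes beyond $1/100$. These have disjoint supports and derivative bounds free of $d$. Then (S7) with $V=n$ gives $\mathfrak R\gtrsim\tau^\beta$.

**Step 3: nested bumps.** Fix $1\le j\le l$, $1\le N\le d$ and $1\le V\le n$. We claim that

$$
\mathfrak R\gtrsim\min\big\{E_j(V,N),\sqrt{V/n}\big\}. \tag{S8}
$$

Put $D=\lfloor(d-1-k)/j\rfloor$. If $D=0$, then $d$ is bounded and $E_j\lesssim V^{-\beta/k}+\tau^\beta$. If $\tau>r_{j+1}$, then $E_j\le2^j\tau^\beta$. In both cases Step 2 gives (S8), because $\min(V^{-\beta/k},\sqrt{V/n})\le n^{-\beta/(2\beta+k)}$. We may therefore assume $D\gtrsim d$ and $\tau\le r_{j+1}$. We work in $\mathbb R^k\times(\mathbb R^D)^j\subset\mathbb R^{d-1}$, with functions that ignore any remaining coordinates.

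Divide $[0,1]^k$ into equal *top cubes* of side $h_{j+1}=1/\lceil C_0/r_{j+1}\rceil$. They form generation $j+1$. For $i=j,\dots,1$, divide the central cube of side $h_{i+1}/3$ in each cube of generation $i+1$ into $q_i^k$ cubes of generation $i$, where

$$
q_i=\big\lfloor\min(r_{i+1}/r_i,D^{1/k})\big\rfloor,\qquad h_i=h_{i+1}/(3q_i).
$$

Since $1\le(r_{i+1}/r_i)^k\le d$, we have $q_i\asymp r_{i+1}/r_i$ and $h_i\asymp r_i$. For a large constant $C_0$, the number $W$ of cubes of generation one is at least $16V$. Also $N':=q_1^k\le N$.

Within a top cube, label the cubes of generation $i$ by $(a_i,\dots,a_j)$, with $1\le a_i\le q_i^k\le D$. To each such cube $I$ attach a unit vector in $\mathbb R^D$:

$$
v(I)=\mathbf e_{a_i}\quad(i\ge2),\qquad v(I)=U_{a_2,\dots,a_j}\mathbf e_{a_1}\quad(i=1).
$$

The orthogonal matrices $U_{a_2,\dots,a_j}$ are chosen in Step 4 and are the same in every top cube. With $u_I$ the center of $I$, define

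$$
\varphi(u)=\big(u,\varphi^{(1)}(u),\dots,\varphi^{(j)}(u)\big),\qquad
\varphi^{(i)}(u)=h_i^\alpha\sum_{I\text{ of generation }i}\psi\Big(\frac{u-u_I}{h_i}\Big)v(I).
$$

This is a smooth graph with bounded $\alpha$-Hölder norm.

For a cube $I_1$ of generation one, with ancestors $I_2,\dots,I_j$, take the point

$$
x_{I_1}=\big(u_{I_1},\tilde t_1v(I_1),\dots,\tilde t_jv(I_j)\big),\qquad\tilde t_i=h_i^\alpha+\tau/(2j).
$$

The bumps of $I_1$ and all its ancestors equal one at $u_{I_1}$. Hence $x_{I_1}$ is within $\tau/2$ of $\varphi(u_{I_1})$. Its last $j$ blocks have total norm at most $C_1h_{j+1}$.

**Step 4: interpolation by forms of bounded norm.** For signs $\sigma=(\sigma_a)$ indexed by the labels $a=(a_1,\dots,a_j)$, define a form on $(\mathbb R^D)^j$ by

$$
T_\sigma[w_1,\dots,w_j]=\frac1{\sqrt{N'}}\sum_a\sigma_a\,\langle U_{a_2,\dots,a_j}\mathbf e_{a_1},w_1\rangle\prod_{i=2}^j\langle\mathbf e_{a_i},w_i\rangle .
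$$

By orthogonality, if $I_1$ has label $a$, then

$$
T_\sigma[v(I_1),\dots,v(I_j)]=\sigma_a/\sqrt{N'}. \tag{S9}
$$

Choose the matrices independently from Haar measure. For fixed $\sigma$, the vectors

$$
\zeta_{a_2,\dots,a_j}=U_{a_2,\dots,a_j}\sum_{a_1}\sigma_a\mathbf e_{a_1}/\sqrt{N'}
$$

are independent and uniform on the unit sphere. Such a vector satisfies $\mathrm Ee^{t\langle\zeta,w\rangle}\le e^{t^2/(2D)}$ for $|w|=1$. For unit vectors $w_i$, the squares of the coefficients $\prod_{i\ge2}\langle\mathbf e_{a_i},w_i\rangle$ sum to at most one. Therefore

$$
\mathrm E\exp\{tT_\sigma[w_1,\dots,w_j]\}\le e^{t^2/(2D)}.
$$

We now use the usual net argument for random tensors (see Tomioka and Suzuki, 2014). The sphere has a $1/(2j)$-net with at most $(6j)^D$ points, and $\|T_\sigma\|$ is at most twice the maximum of $T_\sigma$ over $j$-tuples from the net. Thus

$$
\mathrm E\|T_\sigma\|\le2\sqrt{2j\log(6j)}.
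$$

Average over $\sigma$ and apply Markov's inequality. There is a choice of matrices for which at least half of all $\sigma$ satisfy $\|T_\sigma\|\le4\sqrt{2j\log(6j)}$. Fix this choice, and call these $\sigma$ good.

If there are $L$ labels, at least $2^{L/2}$ sign vectors are good. For $L\ge2$ this follows from $2^{L-1}\ge2^{L/2}$. For $L=1$, both signs are good because $T_{-\sigma}=-T_\sigma$. Choosing a good $\sigma(I)$ in each top cube $I$ therefore gives at least $2^{W/2}$ vectors $\omega$.

Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[0,C_1^2]$. With $h=h_{j+1}$ and $w=(w_1,\dots,w_j)$, put

$$
g_\omega(u,w)=h^\beta\sum_{I\text{ top}}\psi\Big(\frac{u-u_I}h\Big)\,\chi\Big(\frac{|w|^2}{h^2}\Big)\,T_{\sigma(I)}\Big[\frac{w_1}h,\dots,\frac{w_j}h\Big].
$$

The summands have disjoint supports. On a bounded ball, the derivatives of $|w|^2$ and of a form of bounded norm are bounded in operator norm, independently of $D$. Hence $\|D^ig_\omega\|\lesssim h^{\beta-i}$ for $i\le l+1$.

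By (S9), the values of $g_\omega$ at the points $x_{I_1}$ have the prescribed signs and the common magnitude

$$
\eta=h^{\beta-j}N'^{-1/2}\prod_{i=1}^j\tilde t_i\gtrsim E_j(V,N).
$$

We have built a $(W,\eta)$-configuration, so (S7) proves (S8).

**Step 5: conclusion.** If $\beta\le1$, then $\Delta=n^{-1/2}$ and Step 2 suffices. Otherwise (S8) gives $\mathfrak R\gtrsim\min\{\varepsilon(V),\sqrt{V/n}\}$ for all $V\in[1,n]$. The function $\varepsilon$ is continuous, with $\varepsilon(1)\ge1$ and $\varepsilon\le2^l$. If it meets $\sqrt{V/n}$, evaluating there gives $\mathfrak R\gtrsim\Delta$. If it does not, evaluating at $V=n$ gives $\mathfrak R\gtrsim1\gtrsim\Delta$. ∎

## S4 Proofs of the corollaries

**Proof of Corollary 3.1.** Since $V^{-\beta/k}$ and $\varepsilon(V)$ are nonincreasing,

$$
R\asymp\min_{1\le V\le n}\big\{r_1^\beta+\tau^\beta+\varepsilon(V)+\sqrt{V/n}\big\}.
$$

The rate is nondecreasing in $d$, so it suffices to evaluate it for $d\ge n$. Then $r_i=1$ for $i\ge3$, and no $N>V$ improves on $N=V$. For $N\le V$ we have $N^{-1/2}=(r_1/r_2)^{k/2}$, where $r_2$ ranges over $[r_1,1]$. Each $E_j$ is a sum of at most two multiples of powers of $r_2$, so its maximum has the order of its larger endpoint value. For $\beta>1$ this gives

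$$
\varepsilon(V)\asymp t_1r_1^{\beta-1}+t_1r_1^{k/2}+t_1^2\,\mathbb 1(\beta>2). \tag{S10}
$$

The first term is $\lesssim r_1^\beta+\tau^\beta$. Consequently,

$$
r_1^\beta+\tau^\beta+\varepsilon(V)\asymp V^{-\bar\beta/k}+\tau^{\min(\beta,2)}+\tau V^{-1/2}.
$$

This also holds for $\beta\le1$, where $\bar\beta=\beta$ and $\tau\le\tau^\beta$. Balancing against $\sqrt{V/n}$ gives (2).

Now let the neighborhood be thin, so that $t_i\asymp r_i^\alpha$ and $\tau^\beta\le n^{-\beta/(2\beta+k)}$. Suppose $\beta<\min(2\alpha,\alpha+k/2)$. If $\alpha=1$ or $\beta\le1$, the parameters are noncritical, and (S10) gives $\varepsilon(V)\lesssim V^{-\beta/k}$ (trivially so for $\beta\le1$). Otherwise (S10) gives $\varepsilon(V)\lesssim V^{-\beta'/k}$, where

$$
\beta'=\min(\alpha+\beta-1,\ \alpha+k/2,\ 2\alpha)>\beta.
$$

Then $\Delta\lesssim n^{-\beta'/(2\beta'+k)}$, which absorbs $\Lambda$. In both cases Theorem 3.1 gives the claim. ∎

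**Proof of Corollary 3.2.** The case $\beta\le1$ is immediate. Otherwise, use $t_1\lesssim r_1V^{-(\alpha-1)/k}$, $t_i\lesssim r_i$ and $r_{i+1}\le(Nd^{i-1}/V)^{1/k}$. Since

$$
(j-1)(\beta-j)+\sum_{i=2}^j(i-2)=\sum_{i=2}^j(\beta-i),
$$

we obtain

$$
E_j(V,N)\lesssim V^{-(\beta+\alpha-1)/k}\,N^{(\beta-1)/k-1/2}\,d^{\sum_{i=2}^j(\beta-i)/k}.
$$

Maximizing over $j$ and $N$ gives $\varepsilon(V)\lesssim d^{\kappa/k}V^{-(\beta+\alpha-1)/k}$. The two sides have the same order when $\alpha=1$ and $V\ge d^l$.

The choice $V=(nd^{2\kappa/k})^{k/(2\beta+k)}$ proves the general bound. If this $V$ exceeds $n$, the bound exceeds one and is trivial. For $n\ge d^C$, this $V$ lies in $[d^l,n]$. When $\alpha=1$ it then balances $\varepsilon(V)$ and $\sqrt{V/n}$, and monotonicity gives the exact order.

When $\alpha>1$, put $\beta'=\beta+\alpha-1>\beta$. Then $\Lambda\Delta\lesssim\Lambda d^{\kappa/k}n^{-\beta'/(2\beta'+k)}$, which is $\lesssim n^{-\beta/(2\beta+k)}$ for $n\ge d^C$ with $C$ large. ∎

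## S5 Proof of Theorem 4.1

Fix $x$ and condition on $\widehat\rho$. Let

$$
H(y)=M^{-1}\sum_{i\le M}\mathbb 1(\widetilde Y_i\le y)\widehat\rho(x,\widetilde Y_i),
$$

and define $H_0$ in the same way with $\rho_0$. Since $\|\widetilde F-H\|_\infty\le|1-H(\infty)|\le\|H-F\|_\infty$,

$$
\|\widetilde F-F\|_\infty^2\le\frac8M\sum_{i\le M}(\widehat\rho-\rho_0)^2(x,\widetilde Y_i)+8\|H_0-F\|_\infty^2 .
$$

Symmetrize $H_0-F$, order the donors, and apply Doob's $L_2$ inequality to the partial sums. This gives

$$
\mathrm E\|H_0-F\|_\infty^2\le\frac{16}M\int\rho_0^2(x,y)\,dP_Y(y)\le\frac{16B}M
$$

for $P_X$-almost every $x$. Integrating over $x$ and taking expectations completes the proof. ∎
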